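\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Gs}{\Gamma_{\mathrm{sil}}}
\DeclareMathOperator{\dist}{dist}

\title{Reputation without Disclosure:\\ The Price of Privacy in Inducing Prosocial Behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A service provider publishes feedback on the actions of agents who wish to appear prosocial. Reiffers-Masson and Sundaresan asked how much additional prosocial action she can obtain under a privacy constraint. We study this question over all feedbacks, including random and non-monotone ones. Costs are quadratic, actions are real numbers, motivations have a positive density on an interval starting at zero, and the provider selects the equilibrium.

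For every log-concave density and every strength of the reputational motive, a one-bit feedback that reveals nothing in equilibrium obtains at least one sixth of the gain of the best feedback. One sixth is the best possible constant. If the density is also nonincreasing, the best constant is one half and a single threshold suffices. Without any shape assumption, such silent feedbacks obtain one sixth of the gain of the separating equilibrium under full disclosure. For bounded motivations they can also reproduce any feedback, type by type in expectation, at a scale proportional to the ratio of the mean motivation to the largest one. For absolutely continuous densities on a bounded interval, we determine the whole privacy--efficiency frontier in the limit of a weak reputational motive. Finally, we give a silent feedback, with a weaker guarantee, whose equilibrium actions are unique.
\end{abstract}

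\section{Introduction.}

Consider an electricity utility that wants households to save power and cannot change its prices. It can still tell the neighborhood something about each household's savings. Neighbors use this report to judge how public-spirited the household is, and a household that values their opinion will save more. This incentive, modeled by B\'enabou and Tirole \cite{BT}, appears to be paid for in privacy. The resulting trade-off is the subject of \cite{DR,AB}.

Reiffers-Masson and Sundaresan \cite{RS} turned the trade-off into a design problem. They compared full disclosure of the action (type-A feedback) with a single threshold (type-B feedback) and with several thresholds. They measured privacy by the mean squared error of the society's estimate of an agent's motivation. In \cite[Section 5.3]{RS} they posed, and left open, the problem of maximizing the aggregate action over all feedbacks subject to a floor on this error.

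We show that for log-concave populations the value of this problem varies by a factor of at most six over the whole range of floors. Most of the argument would be unnecessary if only thresholds were allowed, and the conclusion would be false. When few agents have motivation near zero and the reputational motive is weak, a monotone feedback that reveals nothing achieves almost nothing.

The feedback we use gives a green flag to a set of permitted actions and a red flag to all others. The permitted set consists of all actions above a target, together with evenly spaced round figures below it. The round figures are close enough that every agent prefers moving to one of them to receiving a red flag. All flags are then green, and the society learns nothing. Rounding up and rounding down cancel on average, except just below the target, where agents are drawn upward. The main work is to show that no feedback, however informative, does more than six times as well.

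\subsection{Organization and main results.}

Section \ref{sec:model} describes the model. The \emph{gain} of a feedback is the increase in the mean action over the case of no feedback. All results use Assumption A (quadratic cost and a positive density on an interval starting at $0$). Except in section \ref{sec:unique}, the provider selects the equilibrium. We allow actions in $\R$, whereas \cite{RS} takes $[0,\infty)$, and we indicate which results hold for both action sets.

Section \ref{sec:eq} introduces silent flags. It shows that they secure one sixth of the type-A gain for every density (Theorem \ref{thm:A}).

Section \ref{sec:price} is the main section. For log-concave densities, silent flags secure one sixth of the optimal gain, and one half if the density is also nonincreasing (Theorem \ref{thm:main}). For any density on $[0,\bar w]$ with mean $\mu$, they secure the fraction $\mu/(60\bar w)$ (Theorem \ref{thm:sim}). These bounds hold for every weight $\beta$ on reputation.

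Section \ref{sec:frontier} finds the value of the provider's problem to first order as $\beta\to0$, at every privacy floor, for absolutely continuous densities on a bounded interval (Theorem \ref{thm:frontier}). It follows that the constants $1/6$ and $1/2$ and the order $\mu/\bar w$ are optimal (Corollary \ref{cor:sharp}).

Section \ref{sec:unique} constructs a silent flag that needs no equilibrium selection (Theorem \ref{thm:unique}). Section \ref{sec:related} discusses related works, section \ref{sec:discussion} lists what remains open, and section \ref{sec:conclusion} concludes.

\section{Model.}\label{sec:model}

\begin{table}[t]
\caption{Main notation}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\ \hline
$w,\ f,\ F$ & Intrinsic motivation (type), its density and its cdf.\\
$\mu,\ \sigma^2,\ \bar w$ & Mean, variance and largest value of $w$.\\
$\beta$ & Weight on reputation.\\
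$\rho=\sqrt{2\beta\mu}$ & Largest move an agent makes to keep reputation $\mu$ rather than $0$.\\
$x(w),\ r(w)$ & Additional action and expected reputation of type $w$.\\
$\Gamma(v)$ & Best gain under the privacy floor $v$; $\Gamma^*=\Gamma(0)$.\\
$\Gamma_A,\ \Gamma_B$ & Gains of type-A feedback and of the threshold at $\rho$.\\
$\Gs$ & Best gain of a silent flag.\\ \hline
\end{tabular}
\end{table}

\textbf{Agents and actions:} There is a continuum of agents, each privately informed of her type $w$. An agent who takes the action $a\in\R$ and acquires the reputation $m$ receives $aw-C(a)+\beta m$, where $\beta>0$. A negative action means consuming more than the least motivated household would consume on its own.

\medskip\noindent\textbf{Assumption A:}
\begin{enumerate}
\item $C(a)=\alpha a^2/2$.
\item The type has a density $f$ that is positive on $(0,\bar w)$ and zero outside $[0,\bar w]$, where $\bar w\le\infty$. Its variance is finite.
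\end{enumerate}
Replacing $a$ by $\alpha a$ and $\beta$ by $\alpha\beta$ multiplies all gains by the same constant, so we set $\alpha=1$. Up to a term that she does not control, the agent's utility is then $\beta m-(a-w)^2/2$.

\medskip\noindent\textbf{Feedback and reputation:} A feedback $L$ is a Markov kernel from actions to a standard Borel space of labels. The society sees only the agent's label $S$. We use the sender--receiver form of the mean field equilibrium given in the appendix of \cite{RS}.

\begin{definition}
An equilibrium of $L$ consists of a strategy $a(w)$ and a finite belief $m(s)\in[0,\bar w]$ for each label $s$, both measurable, with two properties. First, $m(S)=\E[w\mid S]$ almost surely. Second, for almost every $w$, the action $a(w)$ maximizes $\beta R(a)-(a-w)^2/2$, where $R(a)=\int m(s)L(ds\mid a)$.
\end{definition}

Best responses are unique for almost every type (see the proof of Lemma \ref{lem:basic}), so mixed strategies add nothing. An equilibrium with action set $[0,\infty)$ extends to one with action set $\R$: give negative actions a new label with belief $0$.

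\medskip\noindent\textbf{The provider's problem:} Write $x(w)=a(w)-w$ and $r(w)=R(a(w))$. The gain and the privacy of an equilibrium are
\[
\Gamma=\E[x(w)],\qquad V=\E[(w-m(S))^2]\in[0,\sigma^2].
\]
The problem of \cite[Section 5.3]{RS} is to find
\[
\Gamma(v)=\sup\{\Gamma:\ \text{a feedback and an equilibrium of it with } V\ge v\}.
\]
We write $\Gamma^*=\Gamma(0)$, and we call the case $V=\sigma^2$ \emph{perfect privacy}.

Under type-A feedback, the separating equilibrium of \cite[Section 3.1]{RS} satisfies $x(w)=\beta(1-e^{-a(w)/\beta})$ with $a(w)\ge w$. Its gain $\Gamma_A$ therefore satisfies
\begin{equation}\label{eq:A}
\Gamma_A\le\beta,\qquad \lim_{\beta\to0}\Gamma_A/\beta=1.
\end{equation}

\section{Equilibria for general feedbacks and for silent flags.}\label{sec:eq}

\subsection{General feedbacks.}

Given an equilibrium, define $u(w)=\sup_a\{\beta R(a)-(a-w)^2/2\}$ for $w\in\R$.

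\begin{lemma}\label{lem:basic}
In every equilibrium:
\begin{enumerate}
\item[(i)] $u\ge0$, the function $u+w^2/2$ is convex, and almost everywhere on $(0,\bar w)$,
\[
u'=x,\qquad u+x^2/2=\beta r.
\]
\item[(ii)] $\Gamma\le\rho$, where $\rho=\sqrt{2\beta\mu}$.
\item[(iii)] $\E[r(w)k(w)]\le\E[wk(w)]$ for every nondecreasing $k$ that is bounded or nonnegative.
\item[(iv)] If $\bar w<\infty$, then $u\le\beta\bar w$ and $|u'|\le\sqrt{2\beta\bar w}$ on $\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The choice $a=w$ shows that $u\ge0$. The function $u+w^2/2$ is a supremum of affine functions. It is finite on $(0,\bar w)$ because $\E r=\mu$ is finite. Every best response of $w$ is a subgradient of it at $w$, and so equals its derivative wherever that exists.

(ii) By (i), $\E x^2\le2\beta\E r=\rho^2$.

(iii) Since $r(w)=\E[m(S)\mid w]$, for bounded $k$ we have $\E[rk]=\E\big[\E[w\mid S]\,\E[k\mid S]\big]$. This is at most $\E[wk]$ by Chebyshev's covariance inequality, applied conditionally on $S$. Truncation gives the nonnegative case.

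(iv) We have $R\le\bar w$. The function
\[
\sqrt{2(\beta\bar w-u(w))}=\inf_a\sqrt{(a-w)^2+2\beta(\bar w-R(a))}
\]
is $1$-Lipschitz and at most $\sqrt{2\beta\bar w}$. This gives the bound on $u'$.
\end{proof}

\subsection{Silent flags.}

\begin{definition}
Let $D\subset\R$ be closed, with $\dist(w,D)\le\rho$ for every type $w$. The \emph{silent flag} $D$ gives the label green to actions in $D$ and the label red to all other actions.
\end{definition}

Give green the belief $\mu$ and red the belief $0$. A nearest point of $D$ yields $\beta\mu-\dist(w,D)^2/2\ge0$, and a red action yields at most $0$. So there is an equilibrium in which every agent moves to a nearest point of $D$. In it, the society's posterior equals its prior.

Let $x_D(w)$ be the displacement of type $w$ in this equilibrium, and let $\Gs$ be the supremum of $\E[x_D(w)]$ over silent flags. For every floor $v\in[0,\sigma^2]$,
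\[
\Gs\le\Gamma(\sigma^2)\le\Gamma(v)\le\Gamma^*.
\]
The set $D=[\rho,\infty)$ is a type-B feedback whose threshold everyone meets, a case that already appears in \cite[Section 3.2]{RS}. Its gain is
\[
\Gamma_B=\E[(\rho-w)_+].
\]

\noindent{\bf Remark}: Under perfect privacy, no equilibrium with nondecreasing $R$ does better than $\Gamma_B$. Indeed, $r=\mu$ and $u'=x\ge0$, so $x=\sqrt{\rho^2-2u}$ almost everywhere. The right side is nonincreasing, is at most $\rho$, and has slope $-1$ where it is positive. Hence $x\le(\rho-w)_+$. If $f(0+)=0$, then $\Gamma_B=o(\beta)$ as $\beta\to0$, which is negligible compared with $\Gamma_A$.

\medskip
The next construction removes this dependence on the lowest types.

\begin{proposition}\label{prop:dither}
Fix $t\in\R$, and let $D=(\xi+2\rho\mathbb Z)\cup[t,\infty)$ with $\xi$ uniform on $[0,2\rho)$. Then the mean of $x_D(w)$ over $\xi$ is $\rho^{-1}[(t-w)(\rho-t+w)]_+$. Consequently,
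\begin{equation}\label{eq:dither}
\Gs\ \ge\ \frac1\rho\,\E\Big[\Big(\frac{\rho^2}4-(w-c)^2\Big)_+\Big]\qquad\text{for every }c\in\R.
\end{equation}
\end{proposition}

\begin{proof}
Types $w\ge t$ do not move. Let $y=t-w>0$. The signed distance $Z$ from $w$ to the nearest point of $\xi+2\rho\mathbb Z$ is uniform on $[-\rho,\rho]$. The agent moves by $Z$ if $|Z|<y$, and by $y$ otherwise. By symmetry the first case contributes nothing to the mean, which is therefore $y(1-y/\rho)_+$. Now integrate over $w$ and put $c=t-\rho/2$.
\end{proof}

\subsection{Comparison with type-A feedback.}

\begin{theorem}\label{thm:A}
Under Assumption A, for every $\beta>0$,
\[
\Gs\ \ge\ \tfrac16\min\{\beta,\rho\}\ \ge\ \tfrac16\,\Gamma_A.
\]
\end{theorem}

\begin{proof}
The second inequality follows from \eqref{eq:A} and Lemma \ref{lem:basic}(ii). If $\rho\ge2\mu$, then $\Gamma_B\ge\rho-\mu\ge\rho/2$, which gives the first. So assume $\rho<2\mu$, and put $h=6\Gs/\rho^2$.

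Let $Y=w+\rho Z$, where $Z$ is independent of $w$ and has density $6z(1-z)$ on $[0,1]$. By Proposition \ref{prop:dither}, the density of $Y$ is at most $h$. Let $\zeta=(1-w/\rho)_+$, so that $\E\zeta=\Gamma_B/\rho\le\rho h/6$. Then
\[
\mathbb P(Y\le\rho)=\E[3\zeta^2-2\zeta^3]\le3\E\zeta\le\frac{\rho h}2,
\qquad
\E(\rho-Y)_+=\rho\,\E\Big[\zeta^3-\frac{\zeta^4}2\Big]\le\frac\rho2\E\zeta\le\frac{\rho^2h}8 .
\]
Hence $\mathbb P(Y\le t)\le h(t-\rho/2)$ for $t\ge\rho$. Take $T=2\mu+\rho/2$. Since $\E Y=\mu+\rho/2$,
\[
\mu\le\E(T-Y)_+\le\frac{\rho^2h}8+\int_\rho^Th\Big(t-\frac\rho2\Big)dt=2h\mu^2 .
\]
Thus $h\ge1/(2\mu)$, that is, $\Gs\ge\beta/6$.
\end{proof}

\section{The price of perfect privacy.}\label{sec:price}

Type-A feedback need not be optimal \cite[Section 4.1]{RS}. We now compare silent flags with the best of all feedbacks.

\subsection{Log-concave populations.}

\begin{theorem}\label{thm:main}
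Under Assumption A, let $f$ be log-concave and let $\beta>0$.
\begin{enumerate}
\item[(a)] $\Gamma^*\le6\,\Gs$. In particular, $\Gamma^*/6\le\Gamma(v)\le\Gamma^*$ for every $v\in[0,\sigma^2]$.
\item[(b)] If $f$ is also nonincreasing, then $\Gamma^*\le\E[(\sqrt2\rho-w)_+]\le2\,\Gamma_B$.
\end{enumerate}
\end{theorem}

\noindent{\bf Remark}: The middle term in (b) is the value of $\Gamma_B$ when $\beta$ is doubled. So a threshold that everyone meets, with twice the weight on reputation, does at least as well as every feedback with the original weight. Part (b) also holds for the action set $[0,\infty)$.

\medskip
The proof slices the density horizontally. For $0<y<\sup f$, let $p(y)<q(y)$ be the endpoints of the interval $\{f>y\}$, and let $\ell=q-p$. Both $q$ and $\ell$ are nonincreasing in $y$, and $q\ge\ell$. All integrals in $y$ are over $(0,\sup f)$.

Let $f^*$ be the nonincreasing rearrangement of $f$, defined by $\{f^*>y\}=[0,\ell(y))$. It is log-concave, because $\ell(e^{-s})$ is concave in $s$. Writing $\mu^*$ for its mean, we have
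\begin{equation}\label{eq:moments}
\int\ell\,dy=1,\qquad\int\ell\Big(q-\frac\ell2\Big)dy=\mu,\qquad\int\frac{\ell^2}2\,dy=\mu^* .
\end{equation}
For $\lambda>0$, put $\omega_\lambda=\min\{1,\ell/\lambda\}$ and
\[
Q(\lambda)=\lambda\int\omega_\lambda\,dy=\int_0^\lambda f^*,\qquad
\bar q(\lambda)=\frac{\int\omega_\lambda q\,dy}{\int\omega_\lambda\,dy},\qquad
\tau(\lambda)=\frac{\int\omega_\lambda^2\,dy}{2\int\omega_\lambda\,dy}=\frac{\int_0^\lambda sf^*(s)\,ds}{\lambda Q(\lambda)} .
\]
We need two facts about log-concave densities. They are proved in the appendix.

\begin{lemma}\label{lem:lc}
(i) A log-concave density on an interval of length $\lambda$ has variance at most $\lambda^2/12$.

(ii) $\tau(\lambda)\ge\varphi(\lambda/\mu^*)$, where $\varphi(z)=1/z-1/(e^z-1)$.
\end{lemma}

The following bound applies to every feedback and every equilibrium.

\begin{proposition}\label{prop:upper}
If $f$ is log-concave, then for every $\lambda>0$,
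\begin{equation}\label{eq:upper}
\Gamma^*\le\frac{Q(\lambda)}\lambda\Big[\beta\bar q(\lambda)+\frac{\lambda^2}2\big(1-2\tau(\lambda)\big)\Big].
\end{equation}
\end{proposition}

\begin{proof}
Fix an equilibrium. Consider first any two types $0<p<q<\bar w$, where $q$ plays a best response. Put $\ell=q-p$ and $\omega=\min\{1,\ell/\lambda\}$. Since $u(p)\ge0$, and since type $p$ can imitate type $q$,
\[
u(q)-u(p)\le\beta r(q)-\frac{x(q)^2}2,\qquad u(q)-u(p)\le x(q)\ell+\frac{\ell^2}2 .
\]
Average these inequalities with weights $\omega$ and $1-\omega$. If $\omega<1$, then $\ell=\omega\lambda$, and the resulting right side is largest when $x(q)=(1-\omega)\lambda$. In both cases we get
\begin{equation}\label{eq:layer}
\int_p^qx(w)\,dw\le\omega\beta r(q)+\frac{\lambda^2}2\,\omega(1-\omega).
\end{equation}
The function $x$ is integrable on each level set of $f$. For such intervals, \eqref{eq:layer} extends by taking limits to $p=0$. It also extends to $q=\bar w<\infty$, with the convention $r(\bar w)=\bar w$.

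Let $w_0$ be the largest mode of $f$. For $y<f(\bar w-)$ we have $q(y)=\bar w$, and so $r(q(y))=q(y)$. For larger $y$, the map $q$ is the inverse of $f$ on $(w_0,\bar w)$, where $f$ is strictly decreasing and locally Lipschitz. In particular, \eqref{eq:layer} applies to $(p(y),q(y))$ for almost every $y$. The substitution $y=f(w)$ gives
\[
\int\omega_\lambda\,\big(r(q)-q\big)\,dy=\E[(r(w)-w)k(w)],
\qquad k(w)=\omega_\lambda(f(w))\,\frac{-f'(w)}{f(w)}\,1_{w>w_0}.
\]
On $(w_0,\bar w)$, both $\omega_\lambda(f(w))$ and $-f'/f$ are nonnegative and nondecreasing. By Lemma \ref{lem:basic}(iii), the expectation is at most $0$. Therefore
\[
\Gamma=\int\!\!\int_{p(y)}^{q(y)}x(w)\,dw\,dy
\le\int\Big[\beta\omega_\lambda q+\frac{\lambda^2}2\omega_\lambda(1-\omega_\lambda)\Big]dy,
\]
which is \eqref{eq:upper}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textit{Step 1: $\Gs\ge\rho Q(\rho)/6$.} The level sets of $f$ are nested intervals. So there is an interval $I$ of length $\rho$ that, up to endpoints, contains the shorter ones and is contained in the longer ones. Its probability is $\int\min\{\rho,\ell\}\,dy=Q(\rho)$. Apply \eqref{eq:dither} with $c=\E[w\mid w\in I]$, and use Lemma \ref{lem:lc}(i):
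\[
\Gs\ge\frac{Q(\rho)}\rho\Big(\frac{\rho^2}4-\frac{\rho^2}{12}\Big)=\frac{\rho Q(\rho)}6 .
\]

\textit{Step 2: a sufficient condition.} Define
\[
X(\lambda)=\bar q(\lambda)-\mu-2\mu\tau(\lambda).
\]
Since $\beta=\rho^2/(2\mu)$, the bound \eqref{eq:upper} at $\lambda=\rho$ reads
\[
\Gamma^*\le\rho Q(\rho)\Big(1+\frac{X(\rho)}{2\mu}\Big).
\]
By Step 1, part (a) holds whenever $X(\rho)\le0$.

\textit{Step 3: $X$ is nondecreasing.} Let $\lambda<\lambda'$. The ratio $\omega_{\lambda'}/\omega_\lambda$ is a nondecreasing function of $\ell$. Like $q$, it is therefore nonincreasing in $y$, and Chebyshev's inequality gives $\bar q(\lambda)\le\bar q(\lambda')$. Letting $\lambda'\to\infty$ and using \eqref{eq:moments}, we also get
\begin{equation}\label{eq:qbar}
\bar q(\lambda)\le\int\ell q\,dy=\mu+\mu^* .
\end{equation}
Next, $\tau(\lambda)$ is the mean of the density on $[0,1]$ proportional to $f^*(\lambda s)$. Because $-\log f^*$ is convex and nondecreasing, the ratio $f^*(\lambda's)/f^*(\lambda s)$ is nonincreasing in $s$. Hence $\tau(\lambda')\le\tau(\lambda)$.

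\textit{Step 4: the case $\rho\le\mu$.} By Step 3 it suffices to prove $X(\mu)\le0$. We claim that for every $y$,
\begin{equation}\label{eq:pointwise}
\omega_\mu\,(q-\mu-\mu\omega_\mu)\le\frac\ell\mu\Big(q-\frac\ell2-\mu\Big).
\end{equation}
If $\ell\le\mu$, the left side is $(\ell/\mu)(q-\ell-\mu)$ and the claim is clear. If $\ell>\mu$, the right side minus the left side equals
\[
\Big(\frac\ell\mu-1\Big)(q-\ell)+\frac{(\ell-2\mu)^2}{2\mu}\ \ge\ 0 .
\]
The left side of \eqref{eq:pointwise} integrates to $X(\mu)\int\omega_\mu\,dy$. The right side integrates to $0$ by \eqref{eq:moments}.

\textit{Step 5: the case $\rho>\mu$.} If $\Gamma_B\ge\rho/6$, part (a) follows from Lemma \ref{lem:basic}(ii). So assume $\Gamma_B<\rho/6$. Since $\int_p^q|w-\rho|\,dw\ge\ell^2/4$,
\[
\mu^*\le2\,\E|w-\rho|=2(2\Gamma_B+\mu-\rho)<2\mu-\tfrac43\rho .
\]
Put $z=\rho/\mu^*$. The last inequality gives $\mu^*/(2\mu)<3/(4z+3)$. As $\mu<\rho$, it also gives $z>3/2$. For such $z$,
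\[
(z+3)\frac{e^z-1}z\ge(z+3)\Big(1+\frac z2+\frac{z^2}6\Big)\ge3+\frac52z+z^2\ge4z+3,
\]
which rearranges to $\varphi(z)\ge3/(4z+3)$. By Lemma \ref{lem:lc}(ii), $2\mu\tau(\rho)\ge\mu^*$. With \eqref{eq:qbar} this gives $X(\rho)\le0$, and (a) is proved.

\textit{Step 6: part (b).} Here $f^*=f$ and $\mu^*=\mu$. Take $\lambda=\sqrt2\rho$. By \eqref{eq:qbar}, $\beta\bar q(\lambda)\le2\beta\mu=\lambda^2/2$. So \eqref{eq:upper} gives
\[
\Gamma^*\le\lambda Q(\lambda)(1-\tau(\lambda))=\int_0^\lambda(\lambda-w)f(w)\,dw
=2\int_0^\rho(\rho-s)f(\sqrt2s)\,ds\le2\Gamma_B.\qedhere
\]
\end{proof}

\subsection{Arbitrary bounded populations.}

Without log-concavity there is no universal constant (Corollary \ref{cor:sharp}). For bounded types, however, the loss is controlled by $\mu/\bar w$ alone, however irregular the density is.

\begin{theorem}\label{thm:sim}
Under Assumption A, let $\bar w<\infty$ and $\beta>0$. For every feedback and every equilibrium of it, there is a random silent flag $D$ such that
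\[
\E_D[x_D(w)]=\frac{\mu}{60\,\bar w}\;x(w)\qquad\text{for almost every type }w.
\]
In particular, $\Gs\ge\mu\Gamma^*/(60\bar w)$.
\end{theorem}

\noindent{\bf Remark}: The set $D$ is drawn and announced before the agents act. The identity holds type by type, so the same guarantee holds for any bounded weighting of the agents' actions.

\begin{proof}
Measure types and actions in units of $\rho$, and utility in units of $\rho^2$. Put $\theta=\bar w/\mu\ge1$ and $u_0=u-\theta/4$. By Lemma \ref{lem:basic}, on all of $\R$,
\[
|u_0|\le\theta/4,\qquad|u'|\le\theta,\qquad u''\ge-1,
\]
where $u''$ is a locally finite signed measure.

Let $g(s)=\frac12(1-|s|)_+^2$. Suppose that the complement of $D$ is a disjoint union of intervals $(c_j-1,c_j+1)$. Then $D$ is a silent flag, and
\[
x_D(w)=-\frac d{dw}\sum_jg(w-c_j)\quad\text{almost everywhere.}
\]
It therefore suffices to choose random centers $c_j$, more than $2$ apart, whose intensity measure $\nu$ satisfies
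\begin{equation}\label{eq:deconv}
g*\nu=\text{constant}-\frac{u_0}{60\,\theta}.
\end{equation}

Let $K=\frac121_{[-1,1]}-3g$. Direct computation gives
\[
\tfrac12(6g-g'')=\delta_0-K,\qquad\|K\|_1=\frac4{3\sqrt3}<\frac45,
\]
and the total variation of $K$ is $4$. Put $\eta=u''-6u_0$. Then $K*\eta=K'*u'-6K*u_0$ is a function bounded by $4\theta+1.2\theta=5.2\theta$. Hence
\[
\pi=\eta+\sum_{n\ge1}K^{*n}*\eta
\]
is well defined. It has the form $\pi=u''+b$ with $|b|\le1.5\theta+26\theta=27.5\theta$.

By construction $(\delta_0-K)*\pi=\eta$. This says that $H=\frac12g*\pi+u_0$ solves $H''=6H$. Since $g*u''=g'*u'$, the function $H$ is bounded on $\R$, and so $H=0$. Therefore
\[
\nu=\frac14\,dw+\frac\pi{120\,\theta}
\]
satisfies \eqref{eq:deconv}. Since $\pi\ge-28.5\theta\,dw$, we have $\nu\ge dw/80$. Moreover, every closed interval of length $2$ has $\nu$-mass at most $\frac12+\frac{2+55}{120}<1$.

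Let $N$ be a right-continuous distribution function of $\nu$, and let $\xi$ be uniform on $[0,1)$. Set $c_j=\inf\{c:N(c)\ge j+\xi\}$ for $j\in\mathbb Z$. These points have intensity $\nu$. Since $\nu([c_j,c_{j+1}])\ge1$, they are more than $2$ apart.
\end{proof}

\section{The privacy--efficiency frontier for a weak reputational motive.}\label{sec:frontier}

\subsection{The limit of the provider's problem.}

An \emph{experiment} is any random variable $S$ jointly distributed with $w$, with no incentive constraint. It has an expected reputation $r_S(w)=\E\big[\E[w\mid S]\mid w\big]$ and a privacy $V(S)=\E[(w-\E[w\mid S])^2]$. For absolutely continuous $f$, define
\[
\kappa=(f')_--\tfrac23(f')_+,\qquad
\Phi(v)=\sup\Big\{\int_0^{\bar w}r_S\,\kappa\,dw:\ V(S)\ge v\Big\}.
\]

\begin{theorem}\label{thm:frontier}
Under Assumption A, let $\bar w<\infty$ and let $f$ be absolutely continuous on $[0,\bar w]$. Then
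\begin{align}
\lim_{\beta\to0}\frac{\Gamma(v)}\beta&=\Phi(v)+\bar wf(\bar w)\qquad\text{for }0\le v<\sigma^2,\label{eq:frontier}\\
\lim_{\beta\to0}\frac{\Gamma(\sigma^2)}\beta=\lim_{\beta\to0}\frac{\Gs}\beta&=\mu\Big(f(0)+\frac13\int_0^{\bar w}(f')_+\Big).\label{eq:endpoint}
\end{align}
The limits are unchanged if actions are restricted to $[0,\infty)$ and feedbacks to deterministic ones with finitely many labels.
\end{theorem}

\noindent{\bf Remark}: With $k=\kappa/f$, the objective in $\Phi$ is $\E\big[\E[w\mid S]\,\E[k\mid S]\big]$. A multiplier $\gamma$ on the privacy constraint replaces $k$ by $k-\gamma w$. This is the disclosure problem of Rayo and Segal \cite{RaSe}, whose solutions are characterized in \cite{KX} for square-integrable $k$. The factor $2/3$ has the following meaning. Where the density rises, the provider wants the agents' utility to be low. Forcing them to round their actions removes one third of it, and to first order no feedback removes more.

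\begin{proof}
In any equilibrium, integration by parts gives
\begin{equation}\label{eq:parts}
\Gamma=u(\bar w)f(\bar w)-u(0)f(0)+\int u\,(f')_--\int u\,(f')_+ .
\end{equation}

\textit{Step 1: upper bound.} Let $\chi\ge0$ be smooth with compact support in $(0,\bar w)$. Since $u\ge0$ and $u''\ge-1$, we have $(u^2/2)''\ge(u')^2-u$ as distributions. Hence
\[
\int\chi\,(u')^2\le\int\chi u+\frac12\int\chi''u^2\le\int\chi u+C_\chi\beta^2 ,
\]
where $C_\chi$ depends only on $\chi$ and $\bar w$. With $\beta r=u+(u')^2/2$, this gives $\int\chi\,(u-\frac23\beta r)\ge-C_\chi\beta^2$.

We have $0\le u\le\beta r\le\beta\bar w$. Approximating $(f')_+$ by $\chi$ in $L^1$, we obtain from \eqref{eq:parts}
\[
\Gamma\le u(\bar w)f(\bar w)+\beta\int r\kappa+o(\beta),
\]
uniformly over feedbacks and equilibria. The equilibrium label is an experiment with $r_S=r$, and $u(\bar w)\le\beta\bar w$. This proves the upper bound in \eqref{eq:frontier}.

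If $V=\sigma^2$, then $r=\mu$ almost everywhere, and $u(\bar w)\le\beta\mu$ by continuity. Since $f(\bar w)+\int\kappa=f(0)+\frac13\int(f')_+$, the upper bound in \eqref{eq:endpoint} follows.

\textit{Step 2: reduction to labeled intervals.} Fix $v<\sigma^2$ and $\varepsilon>0$. Take a nearly optimal experiment for $\Phi(v)$ and modify it four times, each time changing the objective arbitrarily little.
\begin{itemize}
\item Replace its outcome by a blank label with a small probability, independently of $w$. This makes $V>v$.
\item Report only which of finitely many short intervals contains the posterior mean. This does not decrease $V$. Let $\pi_j(w)$ be the probability of label $j$, and discard labels of mass zero.
\item The objective and $V$ are continuous functions of the integrals of the $\pi_j$ against $f$, $wf$ and $\kappa$. Cut $[0,\bar w]$ into short cells, and divide each cell among the labels in proportion to the integrals of the $\pi_j$ over it. The resulting indicator functions converge weak-$*$ to the $\pi_j$, so we may use them instead.
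\item Give a short interval ending at $\bar w$ a label of its own.
\end{itemize}
We obtain a partition of $[0,\bar w]$ into finitely many labeled intervals. Let $m_j^0>0$ be the mean type of label $j$, and let $r^0(w)$ be the mean type of the label of $w$. Then
\[
V>v,\qquad\int r^0\kappa\ge\Phi(v)-\varepsilon,\qquad r^0(\bar w)\ge\bar w-\varepsilon .
\]
For $v=\sigma^2$, use a single label instead, so that $r^0=\mu$.

In either case, subdivide the intervals, keeping their labels, so that a union $U$ of them satisfies $\|1_Uf'-(f')_+\|_1\le\varepsilon$. We may choose $U$ to contain neither the first nor the last interval.

\textit{Step 3: the feedback.} Fix $0<\delta<\min_jm_j^0$, and put $d_j=\sqrt{2\beta(m_j^0-\delta)}$. For an interval $[s,t]$ of the partition with label $j$, give the label $j$ to the following actions:
\begin{itemize}
\item all of $[s,t-\beta]$, if the interval is not in $U$;
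\item the points of $s+2d_j\mathbb Z$ in $[s,t-\beta]$ together with $t-\beta$, if it is in $U$.
\end{itemize}
In the first interval, withhold the label from $[0,d_j)$. Every remaining action is red, with belief $0$. For small $\beta$, each type in $[s,t]$ is within $d_j$ of an action labeled $j$.

\textit{Step 4: an equilibrium.} Consider beliefs $(m_j)$ in the box $|m_j-m_j^0|\le\delta/2$. Every type can secure $\beta\delta/2>0$, so none chooses red. The other actions form a compact set, so best responses exist. They are unique for almost every type, as in Lemma \ref{lem:basic}(i), and they lie within $O(\sqrt\beta)$ of the type.

Thus every type obtains the label assigned to it in Step 2, except within $O(\sqrt\beta)$ of the endpoints of the intervals. The induced mean types of the labels are therefore within $O(\sqrt\beta)$ of $(m_j^0)$. They are continuous in $(m_j)$, by uniqueness of best responses and dominated convergence. For small $\beta$, Brouwer's theorem gives an equilibrium. Its beliefs and its privacy converge to those of Step 2, so it eventually meets the floor. With a single label the feedback is a silent flag, and $V=\sigma^2$ exactly.

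\textit{Step 5: its gain.} On a lattice of spacing $2d_j$, the mean of $\frac12\dist^2$ over a period is $d_j^2/6=\beta(m_j^0-\delta)/3$. Hence $u/\beta$ converges weak-$*$ to $r^0-\frac13(r^0-\delta)1_U$. Also $u(0)/\beta\to\delta$ and $u(\bar w)/\beta\to r^0(\bar w)$. By \eqref{eq:parts},
\[
\frac\Gamma\beta\ \longrightarrow\ r^0(\bar w)f(\bar w)-\delta f(0)-\int r^0f'+\frac13\int_U(r^0-\delta)f' .
\]
Since $\kappa=-f'+\frac13(f')_+$, letting $\delta\to0$ and then $\varepsilon\to0$ gives both lower bounds. The feedback used is deterministic, has finitely many labels, and induces only nonnegative actions.
\end{proof}

\subsection{Examples and sharpness of the constants.}

\textbf{The uniform distribution.} On $[0,1]$ we have $\kappa=0$. The limit of $\Gamma(v)/\beta$ is $1$ for every $v<\sigma^2$, and it is $1/2$ at $v=\sigma^2$. To first order, any floor short of perfect privacy costs nothing.

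\medskip\noindent\textbf{No privacy floor.} Let $f$ be log-concave with $\bar w<\infty$. Then $\kappa/f$ is nondecreasing. By the argument of Lemma \ref{lem:basic}(iii) and truncation, $S=w$ attains $\Phi(0)$. Hence
\[
\lim_{\beta\to0}\frac{\Gamma^*}{\Gamma_A}=1+\frac13\int_0^{\bar w}w\,(f')_+\,dw .
\]
In this class, type-A feedback is optimal to first order exactly when $f$ is nonincreasing.

\begin{corollary}\label{cor:sharp}
The following hold under Assumption A.
\begin{enumerate}
\item[(i)] Over log-concave $f$ and $\beta>0$, the infimum of $\Gamma(\sigma^2)/\Gamma^*$ is $1/6$. So is the infimum of $\Gamma(\sigma^2)/\Gamma_A$.
\item[(ii)] Over nonincreasing log-concave $f$ and $\beta>0$, the infimum of $\Gamma(\sigma^2)/\Gamma^*$ is $1/2$.
\item[(iii)] There are nonincreasing densities, with $\mu/\bar w$ arbitrarily small, for which $\Gamma(\sigma^2)\le(2\mu/\bar w)\,\Gamma^*$ when $\beta$ is small.
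\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds in (i) and (ii) are Theorems \ref{thm:A} and \ref{thm:main}. The uniform distribution completes (ii).

For (i), take $f$ proportional to $\min\{1,w/\delta\}$ on $[0,1]$. The limit \eqref{eq:endpoint} is $\mu f(1)/3$, which tends to $1/6$ as $\delta\to0$. On the other hand, $\Gamma^*\ge\Gamma_A$ and $\Gamma_A/\beta\to1$.

For (iii), fix $\bar w>1$. Let $f$ equal $c$ on $[0,1]$ and $c\varepsilon$ on $[1+\delta,\bar w]$, and be linear in between, where $c$ is the normalizing constant. Let $\delta\to0$ and then $\varepsilon\to0$. Both $\mu$ and the limit \eqref{eq:endpoint} tend to $1/2$. For the experiment $S=1_{w>1}$, the integral $\int r_S\kappa$ tends to $(1+\bar w)/2$. The limiting ratio is therefore at most $1/(1+\bar w)$, while $2\mu/\bar w$ tends to $1/\bar w$.
\end{proof}

\section{A silent flag with unique equilibrium actions.}\label{sec:unique}

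A silent flag may have other equilibria, in which many agents accept red and red is therefore not very shameful. These can be removed by making the gaps of $D$ narrower as the type increases.

\begin{theorem}\label{thm:unique}
Under Assumption A, for every $\beta>0$ there is a silent flag $D$ with the following property. In \emph{every} equilibrium, almost every agent moves to the nearest point of $D$, the society learns nothing, and
\[
\Gamma\ \ge\ \frac\beta3\,F(\mu-2\beta)\ \ge\ \frac{F(\mu-2\beta)}3\,\Gamma_A .
\]
\end{theorem}

\noindent{\bf Remark}: As $\beta\to0$, the guaranteed fraction of $\Gamma_A$ tends to $F(\mu)/3$. This is at least $1/6$ when the median does not exceed the mean. It is at least $1/(3e)$ for log-concave $f$, by Gr\"unbaum's inequality $F(\mu)\ge1/e$ \cite{Gr}.

\begin{proof}
Put $y(s)=(s^2-\beta^2)/(2\beta)$. For $s_0\in[\beta,3\beta)$, let $s_j=s_0+2\beta j$ and
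\[
D=[\mu-y(s_0),\infty)\ \cup\ \{\mu-y(s_j):j\ge1\}.
\]
Write a type $w\le\mu$ as $w=\mu-t^2/(2\beta)$ with $t\ge0$. The midpoint of $y(s)$ and $y(s+2\beta)$ is $(s+\beta)^2/(2\beta)$. So for $w\notin D$, the nearest point of $D$ is $\mu-y(s_j)$ with $|s_j-t|\le\beta$, and
\begin{equation}\label{eq:ladder}
x_D(w)=\frac{t^2-s_j^2+\beta^2}{2\beta}.
\end{equation}
Since $s_j\ge\beta$, we have $|t-\beta|\le s_j\le t+\beta$. This gives $|x_D(w)|\le t$, that is,
\begin{equation}\label{eq:safe}
\tfrac12\dist(w,D)^2\le\beta(\mu-w)_+ .
\end{equation}
In particular, $D$ is a silent flag, and so it has an equilibrium.

Suppose that red has positive probability in some equilibrium. Red actions form an open set, so an agent whose best response is red chooses $a=w\notin D$. Her type is thus below $\mu$. Bayes' rule then gives $m(\text{red})<\mu<m(\text{green})$. A positive mass of the agents who choose red have $w\ge m(\text{red})$. By \eqref{eq:safe}, moving to $D$ costs such an agent at most $\beta(\mu-m(\text{red}))$. This is less than her reputational benefit $\beta(m(\text{green})-m(\text{red}))$, a contradiction. So almost every agent obtains green, and she does so at the nearest point of $D$.

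Finally, draw $s_0$ uniformly from $[\beta,3\beta)$. Types above $\mu-2\beta$ never move down, because the first midpoint is at $t=s_0+\beta\ge2\beta$. For a type with $t\ge2\beta$, almost surely exactly one $s_j$ lies within $\beta$ of $t$, and $s_j-t$ is uniform on $[-\beta,\beta]$. Her displacement equals the right side of \eqref{eq:ladder}, except when $w>\mu-y(s_0)$. In that case her displacement is $0$ and the right side is negative. Her mean displacement is thus at least $(\beta^2-\beta^2/3)/(2\beta)=\beta/3$. Some value of $s_0$ therefore gives the stated gain, and \eqref{eq:A} completes the proof.
\end{proof}

\section{Related works.}\label{sec:related}

\textbf{Image concerns and privacy:} The model, the privacy measure and the provider's problem come from \cite{RS}, which builds on \cite{BT}. That paper also shows that a threshold met by everyone can outperform type-A feedback for some parameters. It gives no bound on the optimal feedback. In \cite{DR,AB}, the policy choice is whether, or how widely, actions are observed. Here the provider designs the map from actions to labels. This separates what a deviation would reveal from what is revealed in equilibrium.

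\medskip\noindent\textbf{Rating design:} Optimal ratings for agents who are rewarded by beliefs are studied in \cite{Ra,Za,SS,Xi,Wh}. The closest of these is Xiao \cite{Xi}, where the market values the chosen quality. He proves that lower censorship is optimal among all random ratings when ability is log-concave. In these works, monotonicity of reputations either follows from incentive compatibility or is imposed. In the model of \cite{RS} each agent has her own preferred action. Non-monotone feedbacks therefore matter, and our upper bounds must cover them. Constant-factor guarantees for a single badge appear in \cite{ISS}, but that badge separates the population and there is no privacy constraint. The program $\Phi$ is of the kind studied in \cite{RaSe,KX}. Our contribution there is the reduction of the provider's problem to it, including the weight $\kappa$.

\medskip\noindent\textbf{Uninformative certification:} It is known from Lizzeri \cite{Li} that a certificate can be valuable while revealing nothing, because lacking it is read badly. See also \cite{CNPV}, and \cite{AHLS} for a version that holds in every equilibrium. In those works the certifier collects a fee. We measure how much action the same threat can buy, compared with the best informative feedback. The uniqueness argument in Theorem \ref{thm:unique} is a form of unraveling \cite{Mi}. The gaps in that theorem grow by $4\beta$ at each step, like the cells in the uniform-quadratic example of \cite{CS}.

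\medskip\noindent\textbf{Other related works:} A silent flag is a delegation set \cite{MS} with bounded gaps. Links between ratings and delegation appear in \cite{Za,Xi}, where the permitted choice is disclosed. A loss of reputation acts on an agent like burned money \cite{AmB}, and Theorem \ref{thm:sim} replaces it with prohibitions. The randomly shifted lattice is the dithering of quantization theory \cite{GS}. The choice of centers in Theorem \ref{thm:sim} is systematic sampling \cite{Ma}.

\section{Discussion and extensions.}\label{sec:discussion}

\textbf{Nonnegative actions.} Theorems \ref{thm:main}(b) and \ref{thm:frontier} hold for the action set $[0,\infty)$. Hence the one-sixth bounds also hold there in the limit $\beta\to0$, for the densities covered by Theorem \ref{thm:frontier}. At a fixed $\beta$, our other constructions may send types below $\rho$ to a negative action. We have not determined the best constant when this is forbidden.

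\medskip\noindent\textbf{The frontier at a fixed $\beta$.} We determine $\Gamma(v)$ exactly only to first order in $\beta$. For a fixed $\beta$ we give multiplicative bounds. The constant $1/60$ has not been optimized. The example in Corollary \ref{cor:sharp}(i) shows that it cannot exceed $1/3$.

\medskip\noindent\textbf{Equilibrium selection and noise.} We do not know whether the guarantee of Theorem \ref{thm:unique} is the best one that holds in every equilibrium. Silent flags also require that agents control their measured action. If measurements are noisy, red flags may occur in equilibrium, and the price of privacy has to be studied again.

\section{Conclusions.}\label{sec:conclusion}

A reputational incentive need not disclose anything. Under Assumption A, with real actions and the provider's choice of equilibrium, perfect privacy costs a log-concave population at most a factor of six in additional prosocial action. The factor is two if the density is also nonincreasing. Both factors are sharp, and both are achieved with a flag that is green for everyone.

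\section{Appendix: Proof of Lemma \ref{lem:lc}.}

We use the classical crossing argument \cite{KN}. The density proportional to $e^{-zs}$ on $[0,1]$ has mean $\varphi(z)$, with $\varphi(0)=1/2$, and variance $-\varphi'(z)$. So $\varphi$ decreases from $1$ to $0$ on $\R$. The partial fraction expansion of the hyperbolic cotangent gives
\[
\varphi(z)=\frac12-\sum_{n\ge1}\frac{2z}{z^2+4\pi^2n^2},
\qquad\text{and hence}\qquad
-\varphi'(z)\le\sum_{n\ge1}\frac2{4\pi^2n^2}=\frac1{12}.
\]

Let $\psi$ be log-concave with positive mass on $[0,\lambda]$. Choose $\psi_0(s)=ce^{-\gamma s}$ with the same mass and first moment on $[0,\lambda]$. Since $\psi/\psi_0$ is log-concave, either $\psi=\psi_0$ on $(0,\lambda)$, or the set $\{\psi>\psi_0\}\cap[0,\lambda]$ is an interval with endpoints $s_1<s_2$.

(i) In the second case, $(s-s_1)(s-s_2)(\psi-\psi_0)\le0$ on $[0,\lambda]$. So in both cases the second moment of $\psi$ is at most that of $\psi_0$. The variance is then at most $-\lambda^2\varphi'(\gamma\lambda)\le\lambda^2/12$.

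(ii) Take $\psi=f^*$, so that $\tau(\lambda)=\varphi(\gamma\lambda)$. It suffices to show that $\gamma\le1/\mu^*$, and we may assume $\gamma>0$. In the second case above we have $s_2<\lambda$, since otherwise $\int_0^\lambda(s-s_1)(\psi-\psi_0)\,ds$ would be positive. In both cases, log-concavity then shows that $\psi/\psi_0$ is nonincreasing and at most $1$ on $(\lambda,\infty)$.

Let $\chi$ equal $1$ on $[0,\lambda]$ and $\psi/\psi_0$ on $(\lambda,\infty)$. It is nonincreasing, so Chebyshev's inequality gives
\[
\mu^*-\frac1\gamma=\int_0^\infty\Big(s-\frac1\gamma\Big)\chi(s)\psi_0(s)\,ds\le0 .
\]
This proves (ii). \qed

\begin{thebibliography}{99}\small
\bibitem{AB} S.~N. Ali and R.~B\'enabou. Image versus information: Changing societal norms and optimal privacy. \emph{AEJ: Microeconomics}, 12(3), 2020.
\bibitem{AHLS} S.~N. Ali, N.~Haghpanah, X.~Lin, and R.~Siegel. How to sell hard information. \emph{Quarterly Journal of Economics}, 137(1), 2022.
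\bibitem{AmB} M.~Amador and K.~Bagwell. Money burning in the theory of delegation. \emph{Games and Economic Behavior}, 121, 2020.
\bibitem{BT} R.~B\'enabou and J.~Tirole. Incentives and prosocial behavior. \emph{American Economic Review}, 96(5), 2006.
\bibitem{CNPV} M.~Camboni, M.~Niu, M.~M. Pai, and R.~Vohra. Signaling design. arXiv:2502.02328, 2025.
\bibitem{CS} V.~P. Crawford and J.~Sobel. Strategic information transmission. \emph{Econometrica}, 50(6), 1982.
\bibitem{DR} A.~F. Daughety and J.~F. Reinganum. Public goods, social pressure, and the choice between privacy and publicity. \emph{AEJ: Microeconomics}, 2(2), 2010.
\bibitem{GS} R.~M. Gray and T.~G. Stockham. Dithered quantizers. \emph{IEEE Transactions on Information Theory}, 39(3), 1993.
\bibitem{Gr} B.~Gr\"unbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific Journal of Mathematics}, 10(4), 1960.
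\bibitem{ISS} N.~Immorlica, G.~Stoddard, and V.~Syrgkanis. Social status and badge design. arXiv:1312.2299, 2013.
\bibitem{KN} S.~Karlin and A.~Novikoff. Generalized convex inequalities. \emph{Pacific Journal of Mathematics}, 13(4), 1963.
\bibitem{KX} D.~Kramkov and Y.~Xu. An optimal transport problem with backward martingale constraints motivated by insider trading. arXiv:1906.03309, 2019.
\bibitem{Li} A.~Lizzeri. Information revelation and certification intermediaries. \emph{RAND Journal of Economics}, 30(2), 1999.
\bibitem{Ma} W.~G. Madow. On the theory of systematic sampling, II. \emph{Annals of Mathematical Statistics}, 20(3), 1949.
\bibitem{MS} N.~D. Melumad and T.~Shibano. Communication in settings with no transfers. \emph{RAND Journal of Economics}, 22(2), 1991.
\bibitem{Mi} P.~R. Milgrom. Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics}, 12(2), 1981.
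\bibitem{Ra} L.~Rayo. Monopolistic signal provision. \emph{B.E. Journal of Theoretical Economics}, 13(1), 2013.
\bibitem{RaSe} L.~Rayo and I.~Segal. Optimal information disclosure. \emph{Journal of Political Economy}, 118(5), 2010.
\bibitem{RS} A.~Reiffers-Masson and R.~Sundaresan. Reputation-based information design for inducing prosocial behavior. arXiv:1905.00585, 2019.
\bibitem{SS} M.~Saeedi and A.~Shourideh. Optimal rating design under moral hazard. arXiv:2008.09529, version of August 2026.
\bibitem{Wh} M.~Whitmeyer. Labels. arXiv:2606.26064, 2026.
\bibitem{Xi} P.~Xiao. Incentivizing agents through ratings: The value of randomization. arXiv:2407.10525, version of September 2026.
\bibitem{Za} A.~Zapechelnyuk. Optimal quality certification. \emph{American Economic Review: Insights}, 2(2), 2020.
\end{thebibliography}

\end{document}
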